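# Predictable backoff in WiFi infrastructure networks: limits of a game-theoretic MAC design

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tinnirello, Giarré and Neglia showed that selfish WiFi stations needing both uplink and downlink traffic reach a fair equilibrium, which the Access Point (AP) can make efficient by tuning its access probability. In their model the AP is equally likely to transmit in every slot. We keep their utility and channel, and ask how far the result extends to a partly predictable AP. Let each of $n\ge2$ stations choose two access probabilities, at most $\bar\tau<1$: one for slots that follow a station's transmission and one for the rest. If the AP backoff is frozen in the former slots, the game has a unique Nash equilibrium. For every finite positive uplink/downlink ratio $k$, it gives each station less than a fraction $(1-\bar\tau)^{n-1}$ of the channel. We then consider frozen backoff rules that restart after a success, and strategies that also use public information about the backoff. We bound the utility of homogeneous equilibria by an explicit function of how long the AP is known to stay silent. Whenever this bound exceeds the collapse level, an AP that announces its counter attains it. With a suitable counter, it also beats the original tuned equilibrium. Without freezing, if stations recognize all AP attempts, uniform counters make homogeneous equilibria collapse above the sharp threshold $k=(1-1/n)^{n-1}$.**

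## I. Introduction

The Distributed Coordination Function (DCF) of WiFi relies on each node waiting a random backoff before it transmits. A node that shortens its backoff gains bandwidth, and the channel can collapse when every node maximizes its own uplink throughput [2], [3].

Tinnirello, Giarré and Neglia [1] found that two-way traffic removes this problem in infrastructure networks. Their stations want uplink and downlink throughput in a ratio $k$, so each has a reason to leave room for the Access Point (AP). The game has exactly one equilibrium with non-null utility. This equilibrium is fair, it is Pareto optimal for moderate $k$, and for any finite $k$ the AP can steer it by tuning its own access probability. No punishment is needed.

That analysis replaces backoff by a constant access probability per slot. A DCF node is more predictable than this, in two ways. First, its counter is frozen while the channel is busy, and it does not use the slot after another node's success or after a collision [4], [5]. Second, its counter is uniform, so an attempt becomes more likely as time passes. A rational station can exploit both facts.

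Earlier studies of timing address different questions. The models in [4], [5] concern compliant nodes. Park and van der Schaar [6] let cooperating nodes condition on the previous slot, and Bayraktaroglu et al. [7] study jammers that know the backoff state. The protocols in [3], [8], [9] deter selfish nodes by punishing them in a repeated game. Gopal et al. [10] observe, in a game on the age of information, that a node loses nothing by transmitting in an occupied slot if collisions last no longer than successes. The same observation underlies our results. All stations prefer the slots that the AP is least likely to use, and colliding with each other there does not drive them away.

We prove three limits on extending [1]. Access probabilities are capped at some $\bar\tau<1$.

1. If stations may treat frozen slots differently from other slots, the only equilibrium has throughput exponentially small in $n$. This holds for legacy and tuned APs and for every $0<k<\infty$. For a persistent AP, an arbitrarily small drop of its access probability in those slots has the same effect (Proposition 2.2).
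2. For frozen backoff rules that restart after a success, with any public signal about the backoff, homogeneous equilibria obey a bound that depends on the rule and the signal through a single number (Proposition 3.1). Above the collapse level, the bound is exact (Proposition 4.1).
3. Without freezing, if stations recognize all AP attempts, no bounded sequence of uniform contention windows prevents the collapse of homogeneous equilibria when $k>(1-1/n)^{n-1}$. This threshold is sharp (Propositions 3.2 and 3.3).

As in [1], equilibria are exact, transmissions have no energy cost, and collisions last as long as successes. The limits concern strategies that respond to the state of the AP backoff. They do not cover ACK suppression or punishment among stations, neither of which the two-way result of [1] needs.

Section II solves the basic game and Section III proves the general bounds. Section IV gives the matching mechanism and numerical values, and Section V concludes.

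## II. Channel access with frozen counters: equilibrium analysis

There are $n\ge2$ saturated stations and a saturated AP on a slotted collision channel. The word *station* never refers to the AP. An idle slot lasts $\sigma>0$, a busy slot lasts $T\ge\sigma$, and a frame carries $P$ bits.

A slot is *anomalous* if some station transmitted in the previous slot, and *ordinary* otherwise. Stations can tell the two apart, since an ordinary slot follows an idle slot or a decoded downlink frame. An ordinary slot in which a station transmits opens a *burst* of anomalous slots. The burst ends with the first slot in which no station transmits.

### A. Station strategies

Station $i$ transmits with probability $\tau_i$ in ordinary slots and $\rho_i$ in anomalous slots. The strategies of [1] have $\rho_i=\tau_i$. Both probabilities lie in $[0,\bar\tau]$, where $0<\bar\tau<1$. For instance, $\bar\tau=2/3$ corresponds to a contention window of 1 in [1]. Remark 2.3 treats the uncapped game. An outcome is *homogeneous* if all stations use the same strategy. We write

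$$p=1-\prod_j(1-\tau_j),\quad p_i=1-\prod_{j\ne i}(1-\tau_j),\quad y_i=\frac{\rho_i}{1-\rho_i},\quad Y_i=\prod_{j\ne i}(1+y_j),$$

$$\bar y=\frac{\bar\tau}{1-\bar\tau},\qquad \varepsilon=(1-\bar\tau)^{n-1}.$$

The AP transmits in a fraction $f$ of the ordinary slots, and with probability $b$ in each anomalous slot. We consider two kinds of AP.

- A *frozen* AP has $b=0$, which is the access rule described in [5]. It runs its backoff on ordinary slots, which amounts to counting idle slots. Retry stage $j$ takes $w_j$ ordinary slots on average, including the attempt, where $1<w_0\le\dots\le w_R$. Each attempt fails independently with probability $p$, so $f=\sum_{j=0}^R p^j/\sum_{j=0}^R p^jw_j$. This covers legacy backoff and a tuned constant window.
- A *biased persistent* AP transmits independently in each slot, with constant probabilities $0\le b<f<1$. The tuned AP of [1] is the boundary case $b=f$.

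### B. Station utility

As in [1], the utility is $J_i=\min\{S_u^i,kS_d\}$. Here $S_u^i$ is the uplink throughput of station $i$, $S_d$ is $1/n$ of the AP throughput, and $0<k<\infty$.

A *cycle* runs from the end of one successful downlink frame to the end of the next. Let $L$ be its mean duration and $U_i$ the mean number of successes of station $i$ in it. With $c=k/n$,

$$J_i=P\,\frac{\min\{U_i,c\}}{L}.\tag{1}$$

*Remark 2.1:* Fix the strategies of the other stations. Two facts follow from (1).

(a) A strategy with positive utility is not a best response if the station can reduce $L$ while keeping $U_i$ fixed.

(b) Suppose all strategies of station $i$ satisfy $L\ge\alpha U_i+\beta$, with $\alpha,\beta>0$. Then $J_i\le cP/(\alpha c+\beta)$, with equality exactly when $U_i=c$ and $L=\alpha c+\beta$.

Consider an ordinary slot together with the burst it may open. Exactly one of these slots is free of station transmissions. A burst has mean length $Y_i(1+y_i)$ and contains on average $y_i(1-b)$ successes of station $i$. Hence the mean numbers of downlink successes and of successes of station $i$, and the mean duration, are

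$$\begin{aligned}d&=(1-p)f+pb,\\ u_i&=(p-p_i)(1-f)+py_i(1-b),\\ \ell&=TpY_i(1+y_i)+\sigma+(T-\sigma)d.\end{aligned}\tag{2}$$

We have $U_i=u_i/d$ and $L=\ell/d$. Eliminating $y_i$ gives

$$L=\frac{TY_i}{1-b}\,U_i+K_i,\qquad K_i=T-\sigma+\frac{\sigma+TY_ip_i}{d}+\frac{TY_i(p-p_i)(f-b)}{(1-b)d}.\tag{3}$$

*Remark 2.2:* For both kinds of AP, $f$ is non-increasing in $p$. In the frozen case, this is because $1/f$ is the mean of the non-decreasing sequence $w_j$ under weights proportional to $p^j$. It follows that $d$ is strictly decreasing, and that $(1-f)/d$ is positive and increasing. The ratio $(f-b)/d$ is also positive and increasing: it equals $1/(1-p)$ in the frozen case and has a constant numerator otherwise. Thus $K_i$ is positive, independent of $\rho_i$ and strictly increasing in $\tau_i$. Moreover, $U_i$ is non-decreasing in both $\tau_i$ and $\rho_i$.

### C. Nash equilibria

Equation (3) says that a station should obtain its uplink with the smallest possible $\tau_i$. This is true however large $Y_i$ is, that is, however crowded the anomalous slots are.

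*Proposition 2.1:* Under a frozen or biased persistent AP, the best response of station $i$ is the unique pair $(\tau_i,\rho_i)$ such that

(i) $\tau_i=0$ or $\rho_i=\bar\tau$;

(ii) either $U_i=c$, or $U_i<c$ and $\tau_i=\rho_i=\bar\tau$.

*Proof:* A best response exists by continuity. Its utility is positive, because that of $(\bar\tau,\bar\tau)$ is. Hence $p>0$.

Suppose $\tau_i>0$ and $\rho_i<\bar\tau$. Lower $\tau_i$ slightly, and raise $\rho_i$ to restore $U_i$. By (3) and Remark 2.2, $L$ decreases. This contradicts Remark 2.1(a) and proves (i).

By (2), $L$ is strictly increasing in both $\tau_i$ and $\rho_i$. If $U_i>c$, a small reduction of a positive coordinate therefore improves $J_i=cP/L$.

If $U_i<c$, then $J_i=PU_i/L=Pu_i/\ell$. By (3), this is strictly increasing in $\rho_i$. It is also strictly increasing in $\tau_i$, because $u_i/p$ is non-decreasing and $\ell/p$ is strictly decreasing. Both coordinates must then equal $\bar\tau$, which proves (ii).

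The pairs satisfying (i) form a path from $(0,0)$ through $(0,\bar\tau)$ to $(\bar\tau,\bar\tau)$. Along it, $U_i$ starts at zero and is strictly increasing wherever it is positive. Exactly one of these pairs satisfies (ii). ■

*Proposition 2.2:* Under a frozen or biased persistent AP, the game has exactly one Nash equilibrium (NE). It is homogeneous, and for every $i$,

$$\rho_i=\bar\tau,\qquad J_i<(1-\bar\tau)^{n-1}\,\frac PT.\tag{4}$$

If the stations play best responses in round robin from any initial outcome, (4) holds from the end of the second round onward.

*Proof:* Let $g(p)=p\bar y(1-b)/d$, which is increasing. Call an outcome *short* if $g(p)<c$.

Suppose a best response has $\tau_i>0$. By Proposition 2.1, $\rho_i=\bar\tau$ and $c\ge U_i>g(p)$, so the resulting outcome is short. Conversely, a best response to a short outcome has $\tau_i>0$. Indeed, $\tau_i=0$ would give $U_i\le g(p_i)<c$, contrary to (ii).

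In the first round some station chooses $\tau_i>0$, since otherwise the last one would obtain zero utility. From then on all outcomes are short, and every move sets $\tau_i>0$ and $\rho_i=\bar\tau$. After the second round $Y_i=1/\varepsilon$ for all $i$, and (3) gives $L>TU_i/\varepsilon$. This proves (4). A NE is a fixed point of the process, so it also satisfies (4) and has all $\tau_i>0$.

In a NE we therefore have

$$U_i=\frac{\tau_i}{1-\tau_i}\,\frac{(1-p)(1-f)}d+g(p).$$

If $\tau_i<\tau_j$, then $U_i<U_j\le c$, and (ii) forces $\tau_i=\bar\tau$, a contradiction. So all stations use the same $\tau$, and

$$U_i=\frac{1-f}{d}\left[\tau(1-\tau)^{n-1}+p\bar y\right]+\frac{f-b}{d}\,p\bar y .$$

The bracket has derivative $(1-\tau)^{n-2}[1-n\tau+n(1-\tau)\bar y]$, which is positive since $(1-\tau)\bar y\ge\tau$. By Remark 2.2, $U_i$ increases strictly from zero as $\tau$ grows. Exactly one $\tau\in(0,\bar\tau]$ satisfies (ii), and by Proposition 2.1 it gives a NE. ■

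*Remark 2.3:* Removing the cap does not help. With a frozen AP and $\bar\tau=1$, a positive utility for any station requires $0<p<1$ and all $\rho_j<1$. A station with $\tau_i>0$ can then make the exchange used to prove (i). Hence every NE gives zero utility to every station.

*Remark 2.4:* If $b=f$, then $K_i$ does not depend on $\tau_i$. By Remark 2.1(b), the tuned equilibrium of [1] remains a NE, provided it respects the cap. Proposition 2.2 shows that any bias $f-b>0$, however small, leaves only the equilibrium (4).

## III. Limits of AP backoff design

We now ask whether another backoff rule, or better informed stations, can avoid the collapse.

### A. General rules with frozen counters

Number the ordinary slots of a cycle $t=1,2,\dots$. A *frozen rule* is a random set $\Xi=\{\xi_1<\xi_2<\cdots\}$ of positive integers with $\sup_jE[\xi_{j+1}-\xi_j]<\infty$, where $\xi_0=0$. The AP transmits in the ordinary slots of $\Xi$ until it succeeds, and never in anomalous slots.

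A *signal* is a random sequence $Z_1,Z_2,\dots$ with values in a countable set and an arbitrary joint law with $\Xi$. The pair $(\Xi,Z)$ is drawn afresh in each cycle, independently of the stations' random choices. All stations see $Z_t$ before slot $t$. When $Z_t=z$, station $i$ uses a probability $\tau_i(z)\le\bar\tau$ in that slot and $\rho_i(z)\le\bar\tau$ in the burst it opens.

Section II is the case of a constant signal. Stations that count idle slots since the last downlink frame have $Z_t=t$. A signal may also give the retry stage of the AP, or reveal its counter.

Call a value $z$ *safe* if $\Pr(Z_{\xi_1}=z)=0$. The *guaranteed silence* of the AP is

$$m=E\,\#\{t<\xi_1:\ Z_t\text{ is safe}\}.$$

Set $J^*(0)=0$ and, for $m>0$,

$$J^*(m)=\frac{cP}{T+m\sigma+mT\left[(1+c/m)^n-1\right]}.\tag{5}$$

*Proposition 3.1:* For every frozen rule and signal with guaranteed silence $m$, the utility $J$ of every homogeneous NE satisfies

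$$J\le\max\left\{(1-\bar\tau)^{n-1}\frac PT,\ J^*(m)\right\}.\tag{6}$$

*Proof:* We first extend (3). Define $p(z)$, $p_i(z)$, $y_i(z)$ and $Y_i(z)$ as in Section II. The mean number of ordinary slots with signal $z$ in a cycle is

$$N(z)=\sum_tE\Big[\mathbf 1\{Z_t=z\}\prod_{s\in\Xi,\,s<t}p(Z_s)\Big].$$

Write $N(z)=N^0(z)+N^1(z)$, according to whether $t\notin\Xi$ or $t\in\Xi$. Both terms are non-decreasing in every $p(z')$. Each AP attempt succeeds with probability at least $(1-\bar\tau)^n$, so the sums below are finite. By dominated convergence they are continuous in each coordinate of the strategy.

Let $U_i(z)$ be the mean number of successes of station $i$ in these slots and their bursts. Let $B(z)$ be the mean number of those slots, bursts included, in which some station transmits. Omitting the argument $z$ on the right,

$$U_i(z)=N^0(p-p_i)+Npy_i,\qquad B(z)=NpY_i(1+y_i).$$

Every ordinary slot except the last accounts for exactly one idle slot. Hence

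$$L=T+\sigma\Big(\sum_zN(z)-1\Big)+T\sum_zB(z)=T\sum_zY_i(z)U_i(z)+K_i,\tag{7}$$

where now

$$K_i=T+\sigma\Big(\sum_zN-1\Big)+T\sum_zY_i\left[Np_i+N^1(p-p_i)\right].$$

This $K_i$ is positive, independent of $\rho_i(\cdot)$ and non-decreasing in each $\tau_i(z)$. It decreases strictly when $\tau_i(z)$ is lowered at a value with $N^1(z)>0$.

Take a homogeneous NE with $J>0$, and drop the station index from its parameters. Call $z$ *active* if $N(z)p(z)>0$. By homogeneity, every station has $\tau(z)>0$ at an active value. At other values $U_i(z)=B(z)=0$.

If $y(z)=\bar y$ at all active values, (7) gives $L>TU_i/\varepsilon$, and (6) holds. Assume therefore that $y(z_0)<\bar y$ at some active $z_0$.

*Step 1: $Y(z)$ is the same at all active values.* Suppose $y(z)>y(z_0)$ with $z$ active. Station $i$ can lower $y_i(z)$ and raise $y_i(z_0)$ while keeping $U_i$ fixed. By (7) this reduces $L$, contrary to Remark 2.1(a). Thus $y(z)\le y(z_0)<\bar y$, and exchanging $z$ with $z_0$ gives equality. Let $Y$ be the common value of $Y(z)$. Then $L=TYU_i+K_i$ under every deviation that activates no new value.

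*Step 2: the AP never collides.* Suppose $N^1(z)>0$ at an active $z$. Station $i$ can lower $\tau_i(z)$ slightly and raise $y_i(z)$ to restore $U_i$. This activates no new value and reduces $K_i$, again a contradiction. So $N^1(z)=0$ at all active values, and the first AP attempt always succeeds. Since $N^1(z)\ge\Pr(Z_{\xi_1}=z)$, every active value is safe. Consequently

$$\sum_{z\text{ safe}}N(z)=m>0,\qquad\sum_zN(z)-1\ge m.$$

*Step 3: $U_i\ge c$.* Otherwise a small increase of $y_i(z_0)$ would raise $J_i=PU_i/(TYU_i+K_i)$.

*Step 4: counting slots.* Consider the ordinary slots with a safe signal, together with their bursts. The AP is silent in all of them, and they contain all station transmissions. On average $m$ of them are idle and $B=\sum_zB(z)$ are busy.

In each of these slots all stations use the same probability. If the slot is idle with probability $q$, station $i$ therefore succeeds with probability $\phi(q)=q^{1-1/n}-q$. Since $\phi$ is concave, Jensen's inequality gives

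$$c\le U_i\le(m+B)\,\phi\Big(\frac m{m+B}\Big)=m\left[(1+B/m)^{1/n}-1\right].$$

Thus $B\ge m[(1+c/m)^n-1]$. By the first expression in (7), $L$ is at least the denominator of (5). Hence $J=cP/L\le J^*(m)$. ■

Suppose $Z_t$ is determined by $t$ and the earlier AP attempts, and $\xi_1$ is geometric or uniform on $\{1,\dots,W\}$. Then $m=0$. No tuning of the windows or of the retry limit lifts a homogeneous NE above $\varepsilon P/T$.

Forbidding a zero counter gives $m=1$ when $Z_t=t$, but this is far from enough for large $k$. Let $\eta=(n+n/k)JT/P$ be the fraction of time that carries useful traffic. The denominator of (5) is at least $T\binom n2c^2/m\ge Tk^2/(4m)$. For $k\ge1$, a homogeneous NE with $J>\varepsilon P/T$ therefore requires

$$m\ge\eta k/8 .$$

### B. Counters that are not frozen

Another possible remedy is to decrement the counter in every slot, as the timing of [1] assumes. The uniform law of the counter then remains as a source of predictability.

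In this subsection, *stage* $j\ge0$ begins after $j$ failed AP attempts in the current cycle. The AP transmits in a slot chosen uniformly among the next $W_j$. The sequence $(W_j)$ is bounded but otherwise arbitrary, so it can encode a retry limit.

We assume that stations recognize every AP attempt, even one that collides. This is more than they observe in [1]. Station $i$ chooses a probability $\tau_i(j,t)\le\bar\tau$ for slot $t$ of stage $j$. Put

$$\kappa_n=(1-1/n)^{n-1}\in(1/e,\,1/2].$$

Let $q_i(j,t)$ be the probability that the other stations are silent, and let $G_j(t)=1-t/W_j$. For one visit to stage $j$, the mean number of successes of station $i$, the AP success probability and the mean duration are

$$u_j=\sum_{t=1}^{W_j}G_j(t)\tau_iq_i,\qquad s_j=\frac1{W_j}\sum_{t=1}^{W_j}(1-\tau_i)q_i,\qquad\ell_j=\ell_j^0+(T-\sigma)u_j .$$

Here $\ell_j^0=T+\sum_tG_j(t)[T-(T-\sigma)q_i]\ge T$ does not depend on the strategy of station $i$. Stage $j$ is reached with probability $\pi_j=\prod_{h<j}(1-s_h)$. Hence

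$$U_i=\sum_j\pi_ju_j,\qquad L=(T-\sigma)U_i+\sum_j\pi_j\ell_j^0,\qquad\sum_j\pi_js_j=1.\tag{8}$$

*Proposition 3.2:* In the model of this subsection, if $k>\kappa_n$, every homogeneous NE has

$$J\le\frac{k}{k-\kappa_n}\,(1-\bar\tau)^{n-1}\frac PT .$$

*Proof:* Assume $J>0$. Call a slot *capped* if the equilibrium prescribes $\bar\tau$ in it. A transmission of station $i$ in a capped slot takes time $T$ and succeeds with probability at most $\varepsilon$. Whatever station $i$ does, capped slots therefore contribute at most $\varepsilon L/T$ to $U_i$.

*Case $U_i\ge c$.* Suppose a stage with $\pi_j>0$ has slots $t<t'$ with $\tau(j,t)<\bar\tau$ and $\tau(j,t')>0$. Let $U^+$ be the mean number of successes of station $i$ from the start of stage $j+1$ to the end of the cycle. Set

$$\theta=\frac{G_j(t')+U^+/W_j}{G_j(t)+U^+/W_j}\in[0,1).$$

For a small $\lambda>0$, let station $i$ lower $\tau_iq_i$ by $\lambda$ at $t'$ and raise it by $\theta\lambda$ at $t$. The quantity $u_j+(1-s_j)U^+$ is unchanged, and so is $U_i$. But $s_j$ rises by $(1-\theta)\lambda/W_j$, so $L$ falls by (8). This contradicts Remark 2.1(a).

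Each reached stage thus has a slot $t_j$ such that earlier slots are capped and no station uses later ones. In particular $s_j\ge G_j(t_j)$. Since $\tau(1-\tau)^{n-1}\le\kappa_n/n$, slot $t_j$ contributes at most $s_j\kappa_n/n$ to $u_j$. Summing over stages,

$$\frac kn\le U_i\le\frac{\varepsilon L}T+\frac{\kappa_n}n .$$

Together with $J=cP/L$, this proves the claim.

*Case $U_i<c$.* Let $\gamma=U_i/L$ at the equilibrium, so that $J=\gamma P$. Fix $h$. Regard $U_i-\gamma L$ as a function of the finitely many coordinates $\tau_i(j,t)$ with $j\le h$ and $0<\tau(j,t)<\bar\tau$.

This function is affine in each coordinate, so it is a harmonic polynomial. At the equilibrium it has an interior local maximum, equal to zero. By the maximum principle it vanishes identically.

Set all these coordinates to zero. The new values $U_i'$ and $L'$ satisfy $U_i'=\gamma L'$, and up to stage $h$ station $i$ uses only capped slots. The contribution of later stages to $U_i'$ tends to zero as $h\to\infty$, because $s_j\ge(1-\bar\tau)^n$ and the windows are bounded. Thus $\gamma L'\le\varepsilon L'/T+o(1)$. Since $L'\ge T$, we obtain $J\le\varepsilon P/T$. ■

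The bound tends to zero as $\bar\tau\to1$. Below the threshold this no longer happens.

*Proposition 3.3:* In the same model, let $k<\kappa_n$ and $\bar\tau\ge1/n$. Let $W_j=W$ for all $j$, where $(1-1/W)\kappa_n\ge k$. Then there is a homogeneous NE with $J\ge cP/(4T+2W\sigma)$.

*Proof:* Let all stations use probability $\tau$ in the first slot of each stage and stay silent in the others. Then $U_i=0$ at $\tau=0$, and $U_i\ge(1-1/W)\kappa_n/n\ge c$ at $\tau=1/n$. Choose $\tau\le1/n$ with $U_i=c$.

The quantities $s^0=\sum_tq_i/W$ and $\ell^0=\ell_j^0$ do not depend on $j$. Since $G_j(t)\le1-1/W$, every strategy of station $i$ satisfies $u_j\le(W-1)(s^0-s_j)$. Multiplying by $\pi_j$, summing and using (8) gives

$$L\ge(T-\sigma)U_i+\frac{\ell^0}{s^0}\Big(1+\frac{U_i}{W-1}\Big).$$

The prescribed strategy achieves equality, so it is a best response by Remark 2.1(b). Each stage has at most two busy slots and ends in a success with probability at least $1-1/W\ge1/2$. Hence $L\le2(2T+W\sigma)$. ■

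## IV. Announced backoff: design and evaluation

We return to frozen counters. Proposition 3.1 shows that the AP must be known to stay silent for a while, which suggests making its counter public. Backoff announcement [11] and deterministic backoff [12] were proposed to reduce collisions among compliant nodes. Here they serve to provide incentives.

### A. Attaining the bound

An *announcing* AP is frozen and draws its counters independently from $\{\lfloor m\rfloor,\lceil m\rceil\}$, with mean $m>0$. The stations know the counters, for example through a public seed. For integer $m$ they only need to count idle slots. Call a slot *reserved* if the AP transmits in it. The signal $Z_t=\mathbf 1\{t\in\Xi\}$ has guaranteed silence $m$.

We also allow the AP to prolong each collision in an unreserved slot by a time $\delta\ge0$, by keeping the medium busy. The model of Section III-A has $\delta=0$.

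*Proposition 4.1:* Suppose $\tau^\circ=c/(m+c)\le\bar\tau$. Under an announcing AP, let every station stay silent in reserved slots and transmit with probability $\tau^\circ$ in all others. No station can increase its long-run utility by any deviation, even one that is uncapped and depends on the whole history. The utility equals $J^*(m)$ if $\delta=0$, and is at least $J^*(m)\,T/(T+\delta)$ in general.

*Proof:* In an unreserved slot the other stations are all silent with probability $q=(1+c/m)^{-(n-1)}$. Let $r$ be the probability that at least two of them transmit, and set

$$\alpha=\frac{T+\delta(1-q)}q,\qquad\beta=\frac{q\sigma+(1-q)T+\delta r}q .$$

If station $i$ transmits in such a slot, it succeeds with probability $q$, and the mean duration is $q\alpha$. If it stays silent, the slot is idle with probability $q$, and the mean duration is $q\beta$.

Among the first $H$ slots, let $N_u$, $N_I$ and $N_d$ count the successes of station $i$, the idle slots and the downlink successes. By the strong law for martingales with bounded increments, the elapsed time is almost surely at least

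$$\alpha N_u+\beta N_I+TN_d-o(H).$$

Each counter decrement requires an idle slot, so the strong law for the counters gives $N_I\ge mN_d-o(H)$. The elapsed time is therefore at least

$$\frac{\alpha c+\beta m+T}{c}\,\min\{N_u,cN_d\}-o(H).$$

It is also at least $\sigma H$. Hence the long-run utility, taken as a limit superior, is at most $cP/(\alpha c+\beta m+T)$.

The prescribed strategy never collides with the AP, so $N_I/N_d\to m$. It also has $N_u/N_I\to\tau^\circ/(1-\tau^\circ)=c/m$. It therefore attains this value. For $\delta=0$, the sum $\alpha c+\beta m+T$ equals the denominator of (5). A positive $\delta$ multiplies it by at most $1+\delta/T$. ■

Writing $x=c/m$, we have

$$J^*(m)=\frac{xP}{\sigma+T\left[(1+x)^n+x/c-1\right]}.\tag{9}$$

If $\tau^\circ>\bar\tau$, then $x>\bar y$, and the inequality $(1+x)^n-1\ge x(1+x)^{n-1}$ gives $J^*(m)<\varepsilon P/T$. So the bound (6) is attained whenever it exceeds the collapse level $\varepsilon P/T$.

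In the model of [1], the tuned equilibrium with station probability $\tau^\circ$ has $\tau_{AP}/(1-\tau_{AP})=x/c$. Its utility is

$$\frac{xP}{\sigma+T\left[(1+x)^n(1+x/c)-1\right]},\tag{10}$$

which is smaller than (9). Every tuned equilibrium of [1] that respects the cap is therefore strictly improved by an announcing AP, with the same station probability and a small enough $\delta$.

### B. Selecting the equilibrium

With $\delta=0$, a station is indifferent between unreserved ordinary slots and anomalous slots, so inefficient equilibria coexist with the efficient one. Any positive $\delta$ breaks this tie.

*Proposition 4.2:* Let $\delta>0$ and $\tau^\circ\le\bar\tau$. Suppose stations stay silent in reserved slots and choose a pair $(\tau_i,\rho_i)\in[0,\bar\tau]^2$ for the others. The only homogeneous NE is $\tau=\rho=\tau^\circ$.

*Proof:* This outcome is a NE by Proposition 4.1. Let $(\tau,\rho)$ be any homogeneous NE. A station can always obtain positive utility, so $\tau>0$. Put $v=\tau/(1-\tau)$, $y=\rho/(1-\rho)$ and $Y=(1+y)^{n-1}$.

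When station $i$ plays $(\tau_i,\rho_i)$, it has $U_i=m(p-p_i+py_i)$. The mean number of slots with station transmissions is $B=Y(U_i+mp_i)$. The other stations have $V=m(n-1)[(1-p)v+py]$ successes. Hence

$$L=T+m\sigma+TB+\delta(B-U_i-V)=\alpha'U_i+\beta'+\delta m(n-1)(v-y)\,p,$$

where $\alpha'=(T+\delta)Y-\delta>0$ and $\beta'$ do not depend on the strategy of station $i$.

If $v>y$, the station reduces $L$ by lowering $\tau_i$ and raising $\rho_i$ at fixed $U_i$. If $v<y$, it does so by the opposite exchange. Thus $v=y$.

Now $L=\alpha'U_i+\beta'$, and $\beta'>0$ because it is the cycle length when station $i$ is silent. The station can obtain any $U_i\in[0,m\bar y]$, an interval that contains $c$. Remark 2.1(b) forces $U_i=mv=c$, that is, $\tau=\rho=\tau^\circ$. ■

### C. Numerical evaluation

Table I evaluates the formulas for the 802.11b setting of [1], with $P=1500$ bytes, $T=1667\,\mu s$ and $\sigma=20\,\mu s$. We take $n=10$, $\bar\tau=2/3$ and $\delta=0$.

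**Table I.** Utility per station at homogeneous equilibria, in kb/s.

| AP behavior | $k=1$ | $k=5$ | $k=10$ |
|---|---|---|---|
| Memoryless, optimally tuned, (10) | 317 | 521 | 569 |
| Frozen, $m=0$, upper bound (6) | 0.37 | 0.37 | 0.37 |
| Frozen, $m=1$, upper bound (6) | 276 | 62 | 7.0 |
| Announcing, best $m\approx6.4k$, attained | 335 | 533 | 576 |

All three ratios lie in the range where [1] finds the legacy equilibrium Pareto optimal for ten stations. Freezing costs about three orders of magnitude, and announcing the counter recovers more than was lost.

## V. Conclusions

Two-way traffic limits how much a selfish station wants to send, but gives it no reason to avoid the slots that other stations use. The efficient equilibrium of [1] therefore depends on all slots being equally attractive. With frozen counters, one bit of channel history is enough to destroy it. For frozen rules that restart after a success, the best homogeneous equilibrium above the collapse level is governed by the guaranteed silence of the AP. Announcing the counter attains that limit.

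Two questions remain open. One is the efficiency of non-homogeneous equilibria under rich signals, which can assign slots to individual stations. The other is how large a transmission cost must be to prevent the collapse without changing the AP.
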